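\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\Prox}{\mathbf{Prox}}
\newcommand{\wex}{w^{\text{extr}}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Worst-Case Problems and Optimal Step Sizes\\ for Nonlinear Acceleration of Primal-Dual Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case rate of nonlinear acceleration applied to the Chambolle-Pock and Arrow-Hurwicz algorithms on strongly convex-concave quadratic problems, for every choice of the two step sizes and of the momentum parameter. In an explicit region of parameters, a dilation theorem reduces every problem to ridge regression, with no commutativity assumption on the data. This region is exactly the one where extrapolation reaches the rate of conjugate gradients, and there we prove matching non-asymptotic bounds. Without momentum, it is defined by a lower bound on the steps alone, and contains parameters for which the original algorithm diverges. Bounds based on the numerical range can be close to the square of the true number of iterations, in any inner product.
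\end{abstract}
\maketitle

\section{Introduction}
Nonlinear acceleration replaces the last iterate of an algorithm by the affine combination of iterates with smallest residual \citep{And65,Sci16}. On linear iterations it computes the same point as GMRES \citep{Saa86}. When the iteration matrix is symmetric, its worst-case rate is given by a Chebyshev problem on a segment.

Primal-dual algorithms such as that of \citet{Cha11} have non-symmetric iteration matrices. \citet{Bol18} bound their accelerated rate by a Chebyshev problem on the numerical range, using the theorem of \citet{Cro07}. They work out the operator for ridge regression without momentum (the Arrow-Hurwicz method), and search numerically for step sizes $\sigma,\tau$ that keep the point $1$ outside of the numerical range. Ridge regression is special, because both Hessians are multiples of the identity and the operator splits into $2\times2$ blocks. The linearization of a general problem, such as logistic regression, does not split. This suggests two questions. Is ridge regression representative of general problems? And which parameters are best once the iterates are extrapolated?

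The two questions turn out to have the same answer. Let $\gamma,\delta$ be the primal and dual strong convexity constants, let $L$ bound the norm of the coupling matrix, and set
\begin{equation}\label{eq:kappa}
\kappa=\frac{\gamma\delta}{\gamma\delta+L^2},\qquad \rho_*=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.
\end{equation}
This is the rate of conjugate gradients on ridge regression, and the corresponding complexity $\kappa^{-1/2}\log(1/\epsilon)$ is optimal for first-order primal-dual methods \citep{Zha22}. We make three contributions. First, in an explicit region of parameters, we show that every problem is a compression of a larger ridge problem with the same constants. Second, we show that extrapolation achieves the rate $\rho_*$ if and only if the parameters lie in this region. For the Arrow-Hurwicz method, the condition reads
\[
\sqrt{\sigma\tau}\,L\ \geq\ \sqrt{1+\tau\gamma}+\sqrt{1+\sigma\delta},
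\]
so neither momentum nor balanced steps are needed. Third, we identify the rate for all other parameters. When $\tau\gamma\leq1$ and $\sigma\delta\le1$, the asymptotic number of iterations per digit of accuracy is
\[
\left(\frac1{\tau\gamma}+\frac1{\sigma\delta}+\frac{L}{\gamma\delta\sqrt{\sigma\tau}}+\frac{L^2}{\gamma\delta}\right)^{1/2}
\]
up to absolute constants, whatever the momentum.

Two earlier results are close to ours. \citet{Eie93} use conformal maps to study polynomial acceleration of SOR with a suboptimal relaxation parameter. Their spectra consist of a circle and a segment, like our ridge spectra, and come from an exact eigenvalue relation that general primal-dual problems lack. \citet{Zha16} discovered that GMRES makes ADMM insensitive to its penalty parameter. They enclose the spectrum in a disk and a segment, and prove an $O(\kappa^{-2/3}\log(1/\epsilon))$ bound in terms of their inverse condition number $\kappa$, assuming well-conditioned eigenvectors. ADMM is related to the Chambolle-Pock algorithm with momentum one \citep{OCo20}. Here we treat the whole three-parameter family, obtain exact rates, and assume nothing on eigenvectors. Other non-convex sets have been used to bound GMRES by \citet{Cro19} and \citet{Che25}.

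\subsection*{Organization of the paper}
Section~\ref{s:setting} defines the iterations and their worst-case rate. Section~\ref{s:ridge} reduces general problems to ridge problems. Section~\ref{s:cheb} solves the resulting matrix Chebyshev problem up to a constant, applies the solution to the primal-dual and Nesterov operators, and compares it with numerical range bounds. Section~\ref{s:all} covers arbitrary parameters, and Section~\ref{s:nonlin} nonlinear iterations.

\section{Nonlinear Acceleration of Primal-Dual Iterations}\label{s:setting}

\subsection{General setting}
We solve the saddle point problem
\[
\min_x\max_y\ \langle Ax,y\rangle+g(x)-f^*(y)
\]
in finite dimension, where $g$ and $f^*$ are closed, proper and strongly convex with constants $\gamma,\delta>0$, and $\|A\|\leq L$ with $L>0$. Given steps $\sigma,\tau>0$ and a momentum $\theta\in[0,1]$, one iteration maps $(x,y)$ to
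\begin{equation}\label{eq:cp}
x^+=\Prox_g^\tau(x-\tau A^Ty),\qquad
y^+=\Prox_{f^*}^\sigma\big(y+\sigma A((1+\theta)x^+-\theta x)\big).
\end{equation}
The case $\theta=0$ is the iteration studied by \citet{Bol18}, with the roles of $x$ and $y$ exchanged. We use the Euclidean norm in the variable $w=(x/\sqrt\tau,y/\sqrt\sigma)$. Working with $(x,y)$ instead would change our bounds by at most the factor $\max(\sigma/\tau,\tau/\sigma)^{1/2}$. Throughout,
\[
a=\tau\gamma,\quad b=\sigma\delta,\quad \omega=\sqrt{\sigma\tau}\,L,\qquad
z_a=\frac1{1+a},\quad z_b=\frac1{1+b},\quad z_0=\frac\theta{1+\theta},
\]
so that $\kappa=ab/(ab+\omega^2)$. We also need the following polynomials in $z$,
\[
e_a=(1+a)z-1,\quad e_b=(1+b)z-1,\quad \zeta=(1+\theta)z-\theta,\qquad q_s=e_ae_b+s^2\zeta .
\]

\subsection{Linear Iterations}
Suppose $g$ and $f^*$ are quadratic, possibly restricted to affine subspaces. The proximal maps are then affine, with symmetric linear parts $U$ and $V$. Writing $B=\sqrt{\sigma\tau}A$, we have
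\begin{equation}\label{eq:class}
0\preceq U\preceq z_aI,\qquad 0\preceq V\preceq z_bI,\qquad \|B\|\leq\omega .
\end{equation}
Every such triple occurs, and we call it a \emph{problem}. Iteration~\eqref{eq:cp} becomes $w^+-w^*=G(w-w^*)$, where $G$ depends continuously on $(U,V,B)$. When $U$ and $V$ are invertible, $G=M_1^{-1}M_0$ with
\[
M_1=\begin{bmatrix}U^{-1}&0\\-(1+\theta)B&V^{-1}\end{bmatrix},\qquad
M_0=\begin{bmatrix}I&-B^T\\-\theta B&I\end{bmatrix}.
\]
Note that $\|M_0\|\le1+\omega$. The pencil $M(z)=zM_1-M_0$ satisfies
\begin{equation}\label{eq:pencil}
M(z)=\begin{bmatrix}zU^{-1}-I&B^T\\-\zeta B&zV^{-1}-I\end{bmatrix},\qquad M(z)^{-1}M_0=(zI-G)^{-1}G .
\end{equation}

A \emph{ridge problem} is one with $U=z_aI$ and $V=z_bI$. Let $G_s$ be the $2\times2$ operator of the ridge problem with scalar coupling $B=s$, so $\det(zI-G_s)=z_az_b\,q_s(z)$. After padding $B$ with zeros to make it square, a singular value decomposition splits any ridge operator into an orthogonal sum of blocks $G_s$ with $0\leq s\leq\omega$.

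\subsection{Worst-Case Rate}
Let $r_i=w_{i+1}-w_i$ and $R=[r_0,\ldots,r_N]$. Regularized Nonlinear Acceleration (RNA) returns $\wex=\sum_{i=0}^Nc_iw_i$, where
\begin{equation}\label{eq:rna}
c\in\mathop{\rm argmin}_{\mathbf 1^Tc=1}\ \|Rc\|^2+\lambda\|R\|^2\|c\|^2 .
\end{equation}
We omit the final mixing step, which does not affect rates, and take $\lambda=0$ until Section~\ref{s:nonlin}. Let $\PN$ be the set of real polynomials of degree at most $N$ with $p(1)=1$. Since $r_i=G^ir_0$, the worst-case reduction of the residual is
\[
E_N=\sup_{(U,V,B),\ r_0\neq0}\ \min_{p\in\PN}\frac{\|p(G)r_0\|}{\|r_0\|},
\]
where the supremum runs over problems~\eqref{eq:class} of all dimensions.

\begin{definition}
The parameters $(\sigma,\tau,\theta)$ are \emph{admissible} if $\theta a\leq1$, $\theta b\leq1$ and $q_\omega$ has a root in $(-\infty,0]$.
\end{definition}

The last condition asks for some $x\geq0$ with
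\[
\omega^2\big(\theta+(1+\theta)x\big)=\big(1+(1+a)x\big)\big(1+(1+b)x\big).
\]
The right-hand side is at least $1+2x\geq\theta+(1+\theta)x$. When $\theta a\leq1$, it is also at least $1+(1+a)x\geq\frac{1+a}{1+\theta}(\theta+(1+\theta)x)$, and likewise for $b$. Admissible parameters thus satisfy
\begin{equation}\label{eq:size}
\omega\geq1,\qquad 1+\max(a,b)\leq2\omega^2 .
\end{equation}
For $\theta=0$, admissibility means $\omega\geq\sqrt{1+a}+\sqrt{1+b}$. For $\theta=1$, it means $a,b\leq1\leq\omega$. For any $\theta$, it holds when $a,b\leq1$ and $\omega\geq3$, because then $q_\omega(-1)\leq0$.

\section{Reduction to Ridge Problems}\label{s:ridge}
We now trade the curvature of $g$ and $f^*$ in excess of $\gamma$ and $\delta$ for a coupling with auxiliary variables. The idea comes from finite unitary dilations of contractions \citep[see][]{Lev14}, and from the model of \citet{Lam00}, in which a string attached to an oscillator acts as friction. The point here is that neither the strong convexity constants nor the bound on the coupling deteriorate.

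\begin{theorem}\label{th:dilation}
Suppose the parameters are admissible. For every problem with operator $G$ and every $N\geq1$, there is a ridge problem with coupling $\|\hat B\|\leq\omega$ and operator $\hat G$, and there are matrices with $\|X\|\leq1$ and $\|Y\|\leq6\omega^2$, such that
\[
G^{k+1}=X\hat G^kY,\qquad 0\leq k<N.
\]
In particular, $\|Gp(G)\|\leq6\omega^2\max_{0\leq s\leq\omega}\|p(G_s)\|$ for every polynomial $p$.
\end{theorem}
\begin{proof}
All the matrices we construct are continuous in $(U,V)$, so we can assume $U$ and $V$ invertible. Write $e_a=\alpha_1\zeta-\alpha_0$ and $e_b=\beta_1\zeta-\beta_0$, where
\[
\alpha_1=\frac{1+a}{1+\theta},\quad\alpha_0=\frac{1-\theta a}{1+\theta},\quad
\beta_1=\frac{1+b}{1+\theta},\quad\beta_0=\frac{1-\theta b}{1+\theta}
\]
are nonnegative. Define the contractions $D_x=(U/z_a)^{1/2}$, $D_y=(V/z_b)^{1/2}$ and $D=\diag(D_x,D_y)$. With $K_0=I-D_x^2$, $K_1=I-D_y^2$ and $\bar B=D_yBD_x$, we have
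\begin{equation}\label{eq:center}
DM(z)D=\begin{bmatrix}e_aI+K_0&\bar B^T\\-\zeta\bar B&e_bI+K_1\end{bmatrix}.
\end{equation}

\emph{Construction.} Let $J=2N+1$ and consider a chain of sites $j=-J,\ldots,J+1$. Sites $j\leq0$ carry a copy of the space of $x$, and sites $j\geq1$ a copy of the space of $y$. Even sites are the primal variables of the new problem, and odd sites its dual variables. We call $0$ and $1$ the central sites, and for the others we set
\[
(\mu_j,K_j)=(\alpha_1,\alpha_0I)\ \text{ if $j$ is even},\qquad(\mu_j,K_j)=(\beta_1,\beta_0I)\ \text{ if $j$ is odd}.
\]
Let $j'$ be the outer neighbor of $j$, that is $j-1$ if $j\leq0$ and $j+1$ if $j\geq1$. The matrix $\hat B$ maps even sites to odd sites and only couples neighbors. Its block between $0$ and $1$ is $\bar B$, and its block between $j$ and $j'$ is $(\mu_{j'}K_j)^{1/2}$. Let $\hat M(z)=z\hat M_1-\hat M_0$ be the pencil of the ridge problem with coupling $\hat B$. Its diagonal block at a non-central site $j$ is $\mu_j\zeta I-K_j$.

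\emph{Powers of $G$.} Let $\tilde M(z)$ be $\hat M(z)$ with $K_j$ added to the diagonal block at each of the two end sites, which becomes $\mu_j\zeta I$. Take $|z|$ large and eliminate sites by Schur complements, from the ends inwards. Eliminating a site $j'$ with diagonal block $\mu_{j'}\zeta I$ adds
\[
\zeta\,(\mu_{j'}K_j)^{1/2}(\mu_{j'}\zeta)^{-1}(\mu_{j'}K_j)^{1/2}=K_j
\]
to the block of $j$. If $j$ is not central, that block becomes $\mu_j\zeta I$ and we continue. What remains at the end is~\eqref{eq:center}. Denoting by $P$ the restriction to the central sites, we obtain
\[
M(z)^{-1}=DP\tilde M(z)^{-1}P^TD .
\]
The coefficient of $z^{-k-1}$ in $\tilde M(z)^{-1}$ is $(\hat M_1^{-1}\tilde M_0)^k\hat M_1^{-1}$, where $\tilde M_0$ differs from $\hat M_0$ only at the end sites. Both $\hat M_0$ and
\[
\hat M_1^{-1}=\begin{bmatrix}z_aI&0\\(1+\theta)z_az_b\hat B&z_bI\end{bmatrix}
\]
only couple neighbors. For $k<N$, a vector starting on the central sites therefore never reaches the ends, and we may replace $\tilde M_0$ by $\hat M_0$. Comparing with~\eqref{eq:pencil} gives $G^{k+1}=X\hat G^kY$, with $X=DP$ and $Y=\hat M_1^{-1}P^TDM_0$.

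\emph{Norm of $\hat B$.} Now fix a root $z\leq0$ of $q_\omega$. At this point $e_a,e_b\leq-1$, so $\xi=-\zeta$ is positive and $|e_a||e_b|=\xi\omega^2$. For any matrix $C$, the bound $\|C\|\leq\omega$ is thus equivalent to
\[
S(C)=\begin{bmatrix}|e_a|I&\sqrt\xi\,C^T\\\sqrt\xi\,C&|e_b|I\end{bmatrix}\succeq0 .
\]
The diagonal block of $S(\hat B)$ at a non-central site is $\xi\mu_jI+K_j$. For each pair $(j,j')$, subtract from $S(\hat B)$ the positive semidefinite matrix
\[
\begin{bmatrix}K_j&(\xi\mu_{j'}K_j)^{1/2}\\(\xi\mu_{j'}K_j)^{1/2}&\xi\mu_{j'}I\end{bmatrix}
\]
supported on these two sites. This leaves $K_j\succeq0$ at the end sites, and on the central sites
\[
\begin{bmatrix}|e_a|I-K_0&\sqrt\xi\,\bar B^T\\\sqrt\xi\,\bar B&|e_b|I-K_1\end{bmatrix}
=DS(B)D+\diag\big((|e_a|-1)K_0,\,(|e_b|-1)K_1\big)\succeq0 .
\]
Hence $\|\hat B\|\leq\omega$. Finally, $\|Y\|\leq(1+2\omega)(1+\omega)\leq6\omega^2$ by~\eqref{eq:size}.
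\end{proof}

\section{Chebyshev Bounds on a Disk \& a Segment}\label{s:cheb}
The determinant of $G_s-z_0I$ does not depend on $s$, so the eigenvalues of the blocks $G_s$ lie on a circle centered at $z_0$ or on the real axis. The blocks need not be diagonalizable where the two meet, and we cannot argue through eigenvectors. We apply the Schwarz lemma to the dual of the extrapolation problem instead.

\subsection{Blocks with a Common Determinant}
In the next statement, $z_0$ and $\kappa$ are generic numbers.

\begin{proposition}\label{prop:schwarz}
Let $z_0,z_-,z_+\in\reals$ and $d\geq0$ satisfy $z_-\leq z_0-d$, $z_0+d\leq z_+$ and $z_-\leq0<z_+<1$. Let $t(z)=z-z_0+d^2/(z-z_0)$, the last term being absent if $d=0$, and $t_\pm=t(z_\pm)$. Let $H$ be block diagonal, with real $2\times2$ blocks $H_j$ such that
\[
\det(zI-H_j)=(z-z_0)(t(z)-t_j),\qquad t_-\leq t_j\leq t_+ .
\]
Set $\kappa=(t(1)-t_+)/(t(1)-t_-)$ and $m=(1-z_+)\|(I-H)^{-1}\|$. Then for every real vector $v$ and $N\geq0$,
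\[
\min_{p\in\PN}\|p(H)v\|\leq\frac{81}4\cdot\frac{1+m}{z_+}\left(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\right)^N\|v\| .
\]
\end{proposition}
\begin{proof}
Let $\Omega$ be the complement of $\{|z-z_0|\leq d\}\cup[z_-,z_+]$ in the Riemann sphere. The function $t$ maps $\Omega$ conformally onto the complement of $[t_-,t_+]$. Hence
\[
k(z)=\left(\frac{t(z)-t_+}{t(z)-t_-}\right)^{1/2}
\]
maps $\Omega$ conformally onto the right half-plane, with $k(\infty)=1$ and $k(1)=\sqrt\kappa$.

Assume $\|v\|=1$ and that the minimum $c$ is positive. Write the minimal vector $p(H)v$ as $cu$ with $\|u\|=1$. By optimality, $u$ is orthogonal to $(H^i-I)v$, so $u^TH^iv=c$ for $0\leq i\leq N$. The function
\[
F(z)=\frac{z-z_0}{1-z_0}\ u^T(I-H)(zI-H)^{-1}v
\]
therefore satisfies $F(1)=c$ and $F(z)=O(z^{-N})$ at infinity. For $2\times2$ matrices, the adjugate formula gives
\[
(I-H_j)(zI-H_j)^{-1}=\frac{\det(I-H_j)}{\det(zI-H_j)}\left(I+(z-1)\frac{I-H_j}{\det(I-H_j)}\right),
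\]
and $(I-H_j)/\det(I-H_j)$ has the same norm as $(I-H_j)^{-1}$. Splitting $u$ and $v$ along the blocks and using the Cauchy-Schwarz inequality, we get
\[
F(z)=\sum_j\left(\mu_j+m\,\frac{z-1}{1-z_+}\,\nu_j\right)\frac{t(1)-t_j}{t(z)-t_j},
\]
with real coefficients satisfying $\sum_j|\mu_j|\leq1$ and $\sum_j|\nu_j|\leq1$.

Let $Q=k\cdot(t-t_-)$, which has a simple pole at infinity. Each $(t-t_j)/Q$ is a convex combination of $k$ and $1/k$. Hence the function $\frac{Q(z)}{Q(1)}\frac{t(1)-t_j}{t(z)-t_j}$ has positive real part on $\Omega$, and it equals $1$ at $z=1$. Grouping terms by the signs of $\mu_j$ and $\nu_j$, we obtain
\[
\frac{QF}{Q(1)}=(A_1-A_2)+m\,\frac{z-1}{1-z_+}\,(A_3-A_4),
\]
where the $A_i$ are analytic on $\Omega$ with $\re A_i\geq0$, are real at $1$, and satisfy $A_1(1)+A_2(1)\leq1$ and $A_3(1)+A_4(1)\leq1$. Let $\Pi=\prod_{i=1}^4(1+A_i)$, so $\Pi(1)\leq(3/2)^4$. Each $1/(1+A_i)$ lies in the disk with diameter $[0,1]$, which gives $|A_1-A_2|\leq|1+A_1||1+A_2|\leq|\Pi|$, and similarly $|A_3-A_4|\le|\Pi|$. Thus
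\begin{equation}\label{eq:major}
\left|\frac{QF}{Q(1)\Pi}\right|\leq1+m\,\frac{|z-1|}{1-z_+} .
\end{equation}

Since $\Omega$ avoids $[0,z_+]$, the function $\phi(z)=(1-z_+/z)^{1/2}$ is analytic there, with positive real part. Let $\phi_1=\phi(1)\leq1$ and
\[
\Psi(z)=\frac z{z_+}\left(1+\frac{\phi(z)}{\phi_1}\right)^2 .
\]
This function has no zero in $\Omega$ and a simple pole at infinity, and $\Psi(1)=4/z_+$. The identities
\[
1=\frac z{z_+}(1-\phi)(1+\phi),\qquad
\frac{z-1}{1-z_+}=\frac z{z_+}\Big(\frac\phi{\phi_1}-1\Big)\Big(\frac\phi{\phi_1}+1\Big)
\]
show that the right-hand side of~\eqref{eq:major} is at most $(1+m)|\Psi|$. So $QF/(Q(1)\Pi\Psi)$ is analytic on $\Omega$, is bounded by $1+m$, and vanishes to order at least $N$ at infinity. The Schwarz lemma in the variable $(1-k)/(1+k)$ yields, at $z=1$,
\[
c\leq(1+m)\,\Pi(1)\Psi(1)\left(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\right)^N,
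\]
which is the claim.
\end{proof}

\subsection{Chambolle-Pock \& Arrow-Hurwicz Algorithms}
Combined with the reduction to ridge problems, this gives our main non-asymptotic bound.

\begin{theorem}\label{th:upper}
If the parameters are admissible, then $E_N\leq608\,\omega^4\rho_*^{N-1}$ for all $N\geq1$.
\end{theorem}
\begin{proof}
We apply Proposition~\ref{prop:schwarz} to the blocks $G_s$. Admissibility gives $z_a,z_b\geq z_0$. Let $d^2=(z_a-z_0)(z_b-z_0)$. The characteristic polynomial of $G_s$ has the required form, with
\[
t_s=z_a+z_b-2z_0-(1+\theta)z_az_bs^2 .
\]
Take $z_+=\max(z_a,z_b)\geq z_0+d$, and let $z_-\leq0$ be the smallest root of $q_\omega$. We have $z_-<z_0$ because $\zeta(z_-)<0$. The two roots of $q_\omega$, shifted by $-z_0$, have product $d^2$, so $z_-\leq z_0-d$. Then $t_s$ decreases from $t_+$ to $t_-$ as $s$ goes from $0$ to $\omega$, and
\[
\frac{t(1)-t_+}{t(1)-t_-}=\frac{q_0(1)}{q_\omega(1)}=\frac{ab}{ab+\omega^2}
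\]
is the number $\kappa$ in~\eqref{eq:kappa}.

Let $\underline a=\min(a,b)$. For a block $G_s$, the symmetric part of $M(1)$ is $\diag(a,b)$, so $(I-G_s)^{-1}=I+M(1)^{-1}M_0$ has norm at most $1+(1+\omega)/\underline a$. With~\eqref{eq:size}, this gives
\[
(1+m)/z_+\leq2(1+\underline a)+\omega\leq5\omega^2 .
\]
By Theorem~\ref{th:dilation},
\[
\min_{p\in\PN}\|p(G)r_0\|\leq\min_{p\in\mathcal P_{N-1}}\|p(\hat G)Yr_0\|\leq\tfrac{81}4\cdot5\omega^2\cdot6\omega^2\,\rho_*^{N-1}\|r_0\| .\qedhere
\]
\end{proof}

For example, take $\sigma\tau L^2=9$, any $\theta\in[0,1]$, and any $\tau$ between $9\delta/L^2$ and $1/\gamma$. The endpoints of this interval differ by a factor of order $1/\kappa$. RNA, restarted every $O(\kappa^{-1/2})$ iterations, then reaches accuracy $\epsilon$ in $O(\kappa^{-1/2}\log(1/\epsilon))$ iterations, with absolute constants. Without extrapolation, these parameters give divergent iterates on some ridge problems as soon as $q_\omega(-1)<0$.

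\subsection{Nesterov's Method}
Proposition~\ref{prop:schwarz} also covers the other non-symmetric operator of \citet{Bol18}, which drives the stacked iterates $(x_k,y_k)$ of Nesterov's method on a quadratic. In this subsection, $\kappa\in(0,1)$ is the inverse condition number of the quadratic. The operator is an orthogonal sum of blocks
\[
H_j=\begin{bmatrix}0&\lambda_j\\-\beta&(1+\beta)\lambda_j\end{bmatrix},\qquad0\leq\lambda_j\leq1-\kappa .
\]
They observe that, for the usual momentum $\beta=\rho_*$, its numerical range contains $1$ once the condition number exceeds about $2.5$. This does not prevent acceleration.

\begin{proposition}
If $0\leq\beta\leq\rho_*$, then $\min_{p\in\PN}\|p(H)v\|\leq\frac{122}{\sqrt\kappa(1-\kappa)}\,\rho_*^N\|v\|$.
\end{proposition}
\begin{proof}
Take $z_0=d=\beta/(1+\beta)$ and $z_-=0$, so $t_j=(1+\beta)\lambda_j-2d$. The condition $\beta\leq\rho_*$ means that $t_j\geq2d$ for $\lambda_j=1-\kappa$. That block then has real eigenvalues, smaller than $1$, and we let $z_+\geq(1-\kappa)/2$ be the larger one. As $\det(I-H_j)=1-\lambda_j$, the ratio in Proposition~\ref{prop:schwarz} equals $\kappa$, and $(1-z_+)^2\leq\kappa$. Finally $\|I-H_j\|\leq2$, so $m\leq2/\sqrt\kappa$.
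\end{proof}

\subsection{Comparison with the Numerical Range}
In any inner product, the numerical range is convex and contains the spectrum. The next result shows that no set with these two properties can yield Theorem~\ref{th:upper}.

\begin{proposition}
Fix $\theta\in[0,1]$ and $0<\nu<1/3$. Let $\omega=3$, $a=\epsilon^{1-\nu}$ and $b=\epsilon^\nu$, with $\epsilon\to0$. There is a ridge problem such that every compact convex set $W$ containing the spectrum of $G$ satisfies, for all $N$,
\[
\min_{p\in\PN}\max_{z\in W}|p(z)|\geq\exp\big(-N\kappa^{1-3\nu/2-o(1)}\big).
\]
\end{proposition}
\begin{proof}
We keep the notation of Theorem~\ref{th:upper}. The tangents from $z_+=z_a$ to the circle touch it at $z_0+de^{\pm i\varphi}$, where $\sin^2\varphi=(z_a-z_b)/(z_a-z_0)$ is of order $b$. These two points are the eigenvalues of some $G_s$, because $[t_-,t_+]\supset[-2d,2d]$. Take any ridge problem whose square coupling matrix has $0$, $s$ and $\omega$ among its singular values. Then $W$ contains the kite with vertices $z_\pm$ and $z_0+de^{\pm i\varphi}$.

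The angle of this kite at $z_+$ is $\pi-2\varphi$. The lines supporting its two other sides are at distance at least $\ell=d\sin\varphi$ from $z_+$, because these sides have length at most $z_+-z_-$. So $W$ contains the symmetric lens with vertices $z_+-\ell$ and $z_+$ and angles $\pi-2\varphi$. The exterior of the lens is mapped onto the right half-plane by
\[
k(z)=\left(\frac{z-z_+}{z-z_++\ell}\right)^{\pi/(\pi+2\varphi)},
\]
and $k(1)\leq(a/\ell)^{1-o(1)}=\kappa^{1-3\nu/2-o(1)}$. We conclude by applying the maximum principle to $p\cdot\big(\frac{1-k}{1+k}\big)^N$ outside the lens.
\end{proof}

For small $\nu$, such a bound needs almost $1/\kappa$ iterations to halve the residual, while $O(\kappa^{-1/2})$ suffice on every problem.

\section{Convergence Rates for Arbitrary Parameters}\label{s:all}
We now drop admissibility. Let $K$ be a compact set of positive capacity, symmetric about the real axis, with $1$ in the unbounded component of its complement. We write $\Gamma_K$ for the Green function of that component with pole at infinity, extended by zero elsewhere. It decreases when $K$ grows, and it is continuous and subharmonic in the plane when $K$ is connected. We use two classical facts \citep{Ran95,Dri98}. First, the Bernstein-Walsh inequality states that
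\begin{equation}\label{eq:bw}
\max_K|p|\geq e^{-N\Gamma_K(1)}\qquad\text{for all }p\in\PN .
\end{equation}
Second, for each $\epsilon>0$ there are a neighborhood of $K$ and polynomials $p_N\in\PN$ bounded on it by $(e^{-\Gamma_K(1)}+\epsilon)^N$ for all large $N$.

\subsection{Exact Rate}
Let $\Lambda$ be the set of eigenvalues of all scalar problems $(U,V,B)=(u,v,s)$, that is, the set of roots of
\begin{equation}\label{eq:scalar}
\chi(z)=(z-u)(z-v)+uvs^2\zeta(z),\qquad0\leq u\leq z_a,\quad0\leq v\leq z_b,\quad0\leq s\leq\omega .
\end{equation}
It is compact, avoids $[1,\infty)$ and contains $[0,\max(z_a,z_b)]$. It is connected, since every root moves continuously to this segment as $s\to0$. We write $\Gamma=\Gamma_\Lambda$, and let $\Lambda_0\subset\Lambda$ be the set of eigenvalues of the ridge blocks $G_s$.

\begin{theorem}\label{th:green}
For all parameters, $E_N^{1/N}$ converges to $\rho=e^{-\Gamma(1)}$, and $E_N\geq\rho^N$ for every $N$. The same holds for the worst case over ridge problems, with $\Lambda_0$ in place of $\Lambda$.
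\end{theorem}
\begin{proof}
By~\eqref{eq:bw} and the minimax theorem, some probability measure $\pi$ on $\Lambda$ satisfies $\int|p|^2d\pi\geq\rho^{2N}$ for all $p\in\PN$. By Carath\'eodory's theorem, we can take it with finitely many atoms $\lambda_j$, of masses $\pi_j$. For each atom, pick a scalar problem with eigenvalue $\lambda_j$ and unit eigenvector $v_j$. Form the direct sum of two copies of each of these problems, and let $r_0$ have components $\sqrt{\pi_j}\re v_j$ and $\sqrt{\pi_j}\im v_j$. This is the residual of some starting point, as $1\notin\Lambda$. We have $\|r_0\|=1$ and $\|p(G)r_0\|^2=\int|p|^2d\pi$, which proves the lower bound.

For the upper bound, we use the resolvent estimate behind the quadratic numerical range of \citet{Lan01}. Suppose $U$ and $V$ invertible, and write any complex vector as $w=(c_1x,c_2y)$ with $\|x\|=\|y\|=1$. Projecting $M(z)w$ on $(x,0)$ and $(0,y)$ gives $\|M(z)w\|\geq\|C(z)c\|$, where
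\[
C(z)=\begin{bmatrix}z/u-1&\bar s\\-\zeta s&z/v-1\end{bmatrix},\qquad
C(z)^{-1}=\frac1{\chi(z)}\begin{bmatrix}u(z-v)&-uv\bar s\\uv\zeta s&v(z-u)\end{bmatrix}.
\]
Here $1/u=x^*U^{-1}x$, $1/v=y^*V^{-1}y$, $s=y^*Bx$, and $\chi$ is the polynomial~\eqref{eq:scalar} for $(u,v,|s|)$. So the spectrum of $G$ lies in $\Lambda$, and on any compact set disjoint from $\Lambda$, the norm $\|M(z)^{-1}\|$ is bounded independently of the problem. By~\eqref{eq:pencil},
\[
Gp_N(G)=\frac1{2\pi i}\oint p_N(z)M(z)^{-1}M_0\,dz
\]
on a fixed cycle surrounding $\Lambda$ in the neighborhood where $p_N$ is small. Hence $\|Gp_N(G)\|\leq C_\epsilon(\rho+\epsilon)^N$, with $C_\epsilon$ independent of the problem. This bound and the spectral inclusion extend to singular $U,V$ by continuity. For ridge problems, the same proof applies with $u=z_a$ and $v=z_b$ throughout.
\end{proof}

\subsection{Optimal Parameters}
We can now show that admissibility is necessary as well as sufficient.

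\begin{theorem}\label{th:iff}
For all parameters we have $\rho\geq\rho_*$, with equality if and only if the parameters are admissible. In that case,
\[
\rho_*^N\leq E_N\leq608\,\omega^4\rho_*^{N-1}\qquad\text{for all }N\ge1.
\]
Moreover, when $\theta a\leq1$ and $\theta b\leq1$, ridge problems attain the worst-case rate $\rho$ if and only if the parameters are admissible.
\end{theorem}
\begin{proof}
Let $T=e_ae_b/\zeta$, in lowest terms, and $\Sigma=T^{-1}([-\omega^2,0])\subset\Lambda_0$. Composing $T$ with the Green function of $[-\omega^2,0]$ gives
\[
h(z)=\arccosh\frac{|T(z)|+|T(z)+\omega^2|}{\omega^2},\qquad h(1)=\arccosh\Big(1+\frac{2ab}{\omega^2}\Big)=\log\frac1{\rho_*}.
\]
The function $h-\Gamma$ is superharmonic outside $\Sigma$, tends to zero on $\Sigma$, and is bounded at infinity. It is therefore nonnegative, so $\rho\geq\rho_*$. For admissible parameters, Theorems~\ref{th:upper} and~\ref{th:green} give equality and the two bounds, and Theorem~\ref{th:dilation} shows that ridge problems attain this rate.

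For the converse, by the strong minimum principle, it suffices to find a point where $h>\Gamma$ in the unbounded component of the complement of $\Sigma$.

Suppose first that $q_\omega$ has no root in $(-\infty,0]$. On this half-line $\zeta\leq0$, so $q_s\geq q_\omega>0$ for all $s\leq\omega$. The point $0$ then lies in the unbounded component of the complement of $\Lambda_0$, and it belongs to $\Lambda$. Hence $h(0)>0=\Gamma(0)$, and $\rho>\rho_*$. The same argument applied to $\Gamma_{\Lambda_0}-\Gamma$ gives $\Gamma_{\Lambda_0}(1)>\Gamma(1)$, so ridge problems converge strictly faster than the worst case.

Suppose next that $\theta b>1$, the case $\theta a>1$ being symmetric. Then $q_s(z_b)=s^2\zeta(z_b)\leq0$, so every $q_s$ has real roots and the complement of $\Sigma$ is connected. If $\theta a\neq1$, then $z_0$ is a pole of $T$ and $h(z_0)=\infty$. If $\theta a=1$, then $T=e_b/\theta$ is positive at $z_0=z_a\in\Lambda$, so $h(z_0)>0=\Gamma(z_0)$.
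\end{proof}

\subsection{Short Steps}
The last result of this section measures what is lost with steps that are too short. We write $\asymp$ and $\gtrsim$ for relations that hold up to absolute constants.

\begin{theorem}
For all $a,b\in(0,1]$, $\omega>0$ and $\theta\in[0,1]$,
\[
\log\frac1\rho\asymp\left(\frac{ab}{a+b+\omega+\omega^2}\right)^{1/2}.
\]
\end{theorem}
\begin{proof}
By symmetry of~\eqref{eq:scalar}, assume $a\leq b$. We know that $\Gamma(1)\leq h(1)\leq2\sqrt{ab}/\omega$. The set $\Lambda$ grows with $\omega$, and replacing $\omega$ by $\max(\omega,3)$ makes the parameters admissible, so $\Gamma(1)\gtrsim\sqrt{ab}/\max(\omega,3)$. This settles the case $\omega\geq1/8$. For $\omega<1/8$, we must show $\Gamma(1)\asymp\sqrt{ab/(b+\omega)}$.

\emph{Upper bound.} Since $\Lambda\supset[0,z_a]$ and $z_a\geq1/2$,
\[
\Gamma(z)\leq\arccosh\frac{|z|+|z-z_a|}{z_a}\leq\sqrt{8|z-z_a|}.
\]
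In particular $\Gamma(1)\leq\sqrt{8a}$, which suffices if $\omega\leq b$. If $b<\omega$, then on the circle $|z-1|=4\omega$ both $|z-z_a|$ and $|z-z_b|$ lie in $[3\omega,5\omega]$, and $|\zeta|\leq2$. There we have $|T|\geq4\omega^2$, hence $h\geq1$ and $\Gamma\leq\sqrt{40\omega}\,h$. The minimum principle, on the disk with $\Sigma$ removed, extends this inequality to $z=1$. We get $\Gamma(1)\leq2\sqrt{40ab/\omega}$.

\emph{Lower bound.} Write $\chi(z)=(z-u)(z-v)+c(z-z_0)$, with $0\leq c\leq2\omega^2$. It is positive for $z>z_a$ and for $z\leq-1$. A non-real root has real part $(u+v-c)/2$, and
\[
(\im z)^2=uv-cz_0-\tfrac14(u+v-c)^2\leq\tfrac12c(u+v)\leq2\omega^2 .
\]
With $x_1=(z_a+z_b)/2$, it follows that
\[
\Lambda\subset[-1,z_a]\cup\{z:\ -1\leq\re z\leq x_1,\ |\im z|\leq2\omega\}.
\]
So $\Gamma$ is positive and harmonic on the half-plane $\re z>x_1$ slit along $[x_1,z_a]$. The function $\psi(z)=\sqrt{(z-z_a)(z-z_b)}$ maps this domain conformally onto the right half-plane. Let $\eta=b+2\omega\leq5/4$. Harnack's inequality gives
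\[
\Gamma(1)\geq\frac{\psi(1)}{\psi(1+4\eta)}\,\Gamma(1+4\eta)\geq\frac{\sqrt{ab}}{10\eta}\,\Gamma(1+4\eta).
\]
Finally, $\Lambda$ lies in the ellipse with foci $\pm1$ and semi-major axis $1+\eta$, so
\[
\Gamma(1+4\eta)\geq\arccosh(1+4\eta)-\arccosh(1+\eta)\gtrsim\sqrt\eta .\qedhere
\]
\end{proof}

\section{RNA on Nonlinear Primal-Dual Iterations}\label{s:nonlin}
Because $U$ and $V$ are arbitrary in~\eqref{eq:class}, our bounds apply to the linearization of non-quadratic problems. Indeed, $\Prox_g^\tau$ is the gradient of a convex function and is $z_a$-Lipschitz. Its Jacobian, where it exists, is therefore symmetric with eigenvalues in $[0,z_a]$, and similarly for $f^*$. The perturbation argument of \citet{Sci16} and \citet{Bol18} then gives the following. We write $r(w)=w^+-w$.

\begin{proposition}
Suppose both proximal maps are differentiable, with quadratic remainder, at the points where~\eqref{eq:cp} evaluates them when $w=w^*$. Fix $N$ and $0<\nu<2$, and use~\eqref{eq:rna} with $\lambda=\|r_0\|^\nu$. Then
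\[
\limsup_{w_0\to w^*}\frac{\|r(\wex)\|}{\|r_0\|}\leq E_N .
\]
\end{proposition}
\begin{proof}
The Jacobian $G$ of the iteration at $w^*$ is the operator of a problem~\eqref{eq:class}, so $G-I$ is invertible. Let $\Delta=\|r_0\|$. For $i\leq N$ we have
\[
r_i=(G-I)(w_i-w^*)+O(\Delta^2)=G^ir_0+O(\Delta^2).
\]
Comparing $c$ with the first unit vector in~\eqref{eq:rna} gives $\|Rc\|=O(\Delta)$ and $\|c\|^2\leq1+1/\lambda$, hence $\Delta^2\|c\|=o(\Delta)$. So $(G-I)(\wex-w^*)=Rc+o(\Delta)$, which is $O(\Delta)$, and therefore $r(\wex)=Rc+o(\Delta)$. Along any sequence of starting points for which $r_0/\Delta$ converges to some $v$, compare $c$ with the coefficients of a fixed $p\in\PN$ minimizing $\|p(G)v\|$. As $\lambda\to0$, this gives $\|Rc\|\leq(E_N+o(1))\Delta$. Compactness of the unit sphere concludes the proof.
\end{proof}

This last statement is local, and we do not estimate the size of the neighborhood. All our results concern offline or restarted extrapolation in exact arithmetic. With long steps the original iterates can grow quickly, so on linear problems the extrapolated point is better computed by GMRES than from~\eqref{eq:rna}.

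\end{document}
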